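# The Optimal Measurement Rate of Generalized Linear Regression with IID Row Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** A matrix with independent identically distributed (IID) rows is mixed linearly and observed through a nonlinear row-wise channel. This paper determines how many measurements per row are needed to estimate it with a mean square error (MSE) proportional to the noise variance. The channel may be any piecewise analytic map with a hidden finite state, which covers phase retrieval, clipping, mixtures of regressions and neural networks. Each subspace $V$ of the row space has a dimension $D(V)$ set by the prior and a rank $R_q(V)$ set by the channel, where $q$ is the frequency with which its pieces are used. The optimal rate is $\min_q\sup_V D(V)/R_q(V)$. No design goes below it, even adaptively. Every larger rate is attained by message passing on a sparse nonadaptive matrix that does not depend on the noise level. We also find the exact threshold of the minimum MSE (MMSE) estimator for IID Gaussian matrices. No replica assumption is used.

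## I. Introduction

A matrix $X\in\mathbb R^{N\times M}$ with IID rows is to be estimated from $L$ observations

$$y_\ell\sim \mathcal P(\cdot\,|z_\ell),\qquad z_\ell=X^{\mathsf T}h_\ell+b_\ell, \tag{1}$$

where $h_\ell$ is the $\ell$-th row of the measurement matrix $H$ and $b_\ell$ is a known offset. This model describes multi-antenna reception, joint sparse recovery, and the learning of multi-index models such as networks with $M$ first-layer units. Zou and Yang [1] derived its replica free energy and an expectation propagation (EP) algorithm. Their conclusion is that EP attains the MMSE when its fixed point is unique. This leaves open how many measurements the model requires, and whether message passing can work with that many.

Much is known for $M=1$. For linear channels, Wu and Verdú [2] showed that the noise sensitivity of a discrete-continuous mixture has a phase transition at the Rényi information dimension. Following Krzakala et al. [3], Donoho, Javanmard and Montanari [4] attained that rate by spatial coupling. For nonlinear channels, Barbier et al. [5] proved the replica formula and located the recovery thresholds of particular channels. Pascual Cobo, Hsieh and Venkataramanan [6] attained the corresponding MMSE by coupling, at a fixed noise level. Ma, Xu and Maleki [7] gave a necessary condition for bounded noise sensitivity in terms of the information dimension of the output. For $M>1$, rate regions have been studied for particular correlated sources measured linearly by separate matrices [8], [9]. Free energies and weak recovery thresholds of Gaussian multi-index models appear in [10], [11].

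For a general prior and a nonlinear channel, counting unknowns and equations gives the wrong rate. The prior may put its freedom in directions that the channel rarely sees, and these need not be coordinate directions. Our contributions are the following.

- We find the optimal rate over all designs, adaptive ones included. It is given by one inequality for each subspace of $\mathbb R^M$.
- We show that EP on a spatially coupled matrix attains this rate, however many fixed points it has. The key step is a saturation inequality whose error does not depend on the prior, the channel or the noise level.
- We find the exact threshold for IID Gaussian matrices, for every prior of finite variance. It can exceed the optimal rate by an arbitrarily large factor.

Two known techniques are used. Our analysis of coupling builds on the potential method of Yedla, Jian, Nguyen and Pfister [12]. Our state evolution (SE) is derived in the sparse limit of Montanari and Tse [13] and Guo and Wang [14].

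Section II defines the problem and Section III states the results. Section IV proves the converse and treats IID matrices. Section V analyzes the algorithm, and Section VI evaluates the formulas.

**Notations:** $\preceq$ is the semidefinite order, $[A,B]$ is an interval in this order, and monotonicity of matrix functions refers to it. We write $\langle A,B\rangle=\mathrm{Tr}(AB)$ and $|u|_A^2=u^{\mathsf T}Au$, and $\|A\|$ is the operator norm. $\Pi_V$ is the orthogonal projection on $V$, and $\varphi_A$ is the density of $\mathcal N(0,A)$. The letters $g,g',g_n,\dots$ denote independent standard Gaussian vectors. The constant $c$ may change from line to line. "W.h.p." means with probability tending to one as $N\to\infty$.

## II. Problem Formalization

### A. System Model

We treat the real-valued model with $M$ fixed. The rows $x_n$ of $X$ are IID with law $\mathcal P_X$, zero mean and covariance $\Xi\succ0$. At noise level $\sigma>0$, the channel acts independently on each $z_\ell$ by

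$$\zeta=z+\sigma g,\qquad a\sim\pi(\cdot\,|\zeta),\qquad y=\phi_a(\zeta)+\sigma g'. \tag{2}$$

The *branch* $a$ lies in a finite set $\mathcal A$ and is not observed. The rule $\pi$ is any measurable kernel. Each $\phi_a:\mathbb R^M\to\mathbb R^{M'}$ is real analytic, has polynomial growth, and has Jacobian $J_a$. A deterministic $\pi$ gives a piecewise analytic map, possibly discontinuous. A random $\pi$ gives a mixture of experts.

A *design of rate $\alpha$* specifies, for each $N$ and $\sigma$, a number $L$ with $\limsup_N L/N\le\alpha$ and a rule for choosing $(h_\ell,b_\ell)$. The rule may use $y_1,\dots,y_{\ell-1}$ and independent randomness $\omega$ known to the receiver. We require, for some $K$ independent of $N$ and $\sigma$, the power constraint

$$\frac1L\sum_{\ell=1}^L\mathbb E\big\{|z_\ell|^2+e^{|h_\ell|}\big\}\le K. \tag{3}$$

The offsets act as pilots. Some reference of this kind is necessary in general: with a symmetric prior, an even channel and no offsets, the posterior mean is zero.

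### B. Stable Recovery

An estimator $\hat X(Y,\omega)$ has error $\mathsf{MSE}=\frac1{NM}\mathbb E\|X-\hat X\|_{\mathrm F}^2$. Following [2], [4], a design and an estimator are called *stable* if

$$\sup_{\sigma>0}\ \limsup_{N\to\infty}\ \mathsf{MSE}/\sigma^2<\infty .$$

The *optimal rate* $\alpha^\star$ is the infimum of the rates at which a stable pair exists.

## III. Main Results

### A. Single-Vector Channels

For $x\sim\mathcal P_X$ and $S\succeq0$, let

$$\mathcal I(S)=I(x;S^{1/2}x+g),\qquad m(S)=\mathbb E\,\mathrm{Cov}(x\,|\,S^{1/2}x+g).$$

We use the following standard facts [15], [16]. The function $\mathcal I$ is concave with $\nabla\mathcal I=m/2$. The function $m$ is continuous and decreasing, with $0\prec m(S)\preceq\Xi$ and $m(S)\preceq S^{-1}$. It follows that $\mathcal I(S+S')-\mathcal I(S)$ is decreasing in $S$ for $S'\succeq 0$, and that

$$\mathcal I(tS)-\mathcal I(S)\le\tfrac M2\log t\qquad(t\ge1). \tag{4}$$

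For $E\in[0,\Xi]$, let $v\sim\mathcal N(0,\Xi-E)$, and pass $z=v+E^{1/2}g''$ through (2). Define

$$G(E)=I(v;y),\quad \xi_E(y,v)=(E+\sigma^2I)^{-1}\mathbb E\{\zeta-v\,|\,y,v\},\quad F(E)=\mathbb E\,\xi_E\xi_E^{\mathsf T}.$$

These depend on $\sigma$. Up to normalization, the real-valued version of the free energy in [1] is $\mathcal I(S)-\alpha G(E)-\frac12\langle S,E\rangle$.

**Lemma 1.** $\nabla G=-F/2$. The function $F$ is continuous and decreasing, and $0\preceq F(E)\preceq(E+\sigma^2I)^{-1}$.

*Proof:* See Appendix A.

For a subspace $V\subseteq\mathbb R^M$ and $\Lambda>1$, put

$$\Sigma=\Lambda\Pi_V+\Pi_{V^\perp},\qquad \delta_{V,\Lambda}(s)=\mathcal I(sI)-\mathcal I(s\Sigma^{-1}).$$

This is the information gained by improving the resolution along $V$ by a factor $\sqrt\Lambda$. The *upper dimension of the prior along $V$* is

$$\overline D(V)=\limsup_{\Lambda\to\infty}\ \limsup_{s\to\infty}\ \frac{\delta_{V,\Lambda}(s)}{\frac12\log\Lambda}\in[0,M].$$

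The lower dimension $\underline D(V)$ is defined with lower limits. We call the prior *regular* if the two agree for all $V$, and then write $D(V)$.

For the channel, let $r_a(V)=\max_\zeta\dim\big(J_a(\zeta)V\big)$. By analyticity this maximum is attained at almost every $\zeta$. For a law $q$ on $\mathcal A$, put

$$R_q(V)=\sum_a q_a\,r_a(V).$$

Let $\mathcal Q$ be the closure of the set of laws $\mathbb E\,\pi(\cdot|\zeta)$, over all $\zeta$ with a density. Let $q_{\mathrm G}\in\mathcal Q$ correspond to $\zeta\sim\mathcal N(0,\Xi)$. Every $q\in\mathcal Q$ is supported within the support of $q_{\mathrm G}$.

**Assumption 1.** The channel has no blind direction: $R_{q_{\mathrm G}}(V)>0$ for all $V\ne0$.

### B. Analytical Results

With the conventions $0/0=0$ and $t/0=\infty$ for $t>0$, define

$$\overline\alpha=\min_{q\in\mathcal Q}\sup_{V\neq0}\frac{\overline D(V)}{R_q(V)},\qquad \underline\alpha=\min_{q\in\mathcal Q}\sup_{V\ne0}\frac{\underline D(V)}{R_q(V)} .$$

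The minima exist by compactness and lower semicontinuity.

**Proposition 1 (Optimal rate).**

(a) If $\alpha<\underline\alpha$, then every design of rate $\alpha$ and every estimator satisfy $\lim_{\sigma\to0}\liminf_N\mathsf{MSE}/\sigma^2=\infty$.

(b) Under Assumption 1, if $\alpha>\overline\alpha$, there is a nonadaptive design of rate $\alpha$, independent of $\sigma$, on which the algorithm of Section V is stable. The number of nonzero entries in a row of $H$ grows arbitrarily slowly with $N$, and the number of iterations does not depend on $N$.

In particular, for a regular prior and under Assumption 1,

$$\boxed{\ \alpha^\star=\min_{q\in\mathcal Q}\ \sup_{V\ne0}\ \frac{D(V)}{R_q(V)}\ } \tag{5}$$

*Proof:* See Section IV-A and Section V.

**Proposition 2 (IID Gaussian matrices).** Let Assumption 1 hold and fix any $\lambda\in(0,1)$. Draw $h_\ell\sim\mathcal N(0,\frac{1-\lambda}NI)$ and $b_\ell\sim\mathcal N(0,\lambda\Xi)$ independently, with $L/N\to\alpha$. Put

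$$\alpha_{\mathrm G}=\sup_{V\ne0}\ \overline D(V)/R_{q_{\mathrm G}}(V).$$

The MMSE estimator is stable if $\alpha>\alpha_{\mathrm G}$, and is not stable if $\alpha<\alpha_{\mathrm G}$.

*Proof:* See Sections IV-A and IV-C.

**Proposition 3 (Tangent space formula).** Let $\mathcal P_X$ be a countable mixture of laws, each having a density on a $C^1$ submanifold of $\mathbb R^M$. Points are allowed as submanifolds. Let $T$ be the tangent space at $x$ of the submanifold from which $x$ is drawn. Then the prior is regular and

$$D(V)=\mathbb E\dim(T\cap V).$$

*Proof:* See Appendix B.

### C. Discussion

**Remark 1.** Suppose a genie reveals every row modulo $V$. Then $ND(V)$ unknowns remain, and the measurements supply $LR_q(V)$ equations for them. Formula (5) says that these counts are the only obstructions. The condition resembles the subspace criterion for finiteness of Brascamp–Lieb constants [17].

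**Remark 2.** For regular priors, the optimal rate is not lowered by adaptivity or by unlimited computation. If $\pi$ does not depend on $\zeta$, regularity is unnecessary and $\alpha^\star=\overline\alpha=\alpha_{\mathrm G}$ for every prior (see the end of Section IV-A).

**Remark 3.** If Assumption 1 fails for some $V$ with $\underline D(V)>0$, then part (a) gives $\alpha^\star=\infty$. We do not settle the case where the prior has dimension zero along the blind directions, such as a finite alphabet seen through a quantizer.

## IV. Information-Theoretic Analysis

### A. The Converse

Let $\hat q$ be the law of the branch $a_\ell$, averaged over $\ell$. Each $\zeta_\ell$ has a density, so $\hat q\in\mathcal Q$.

**Lemma 2.** For each $\varepsilon>0$ there is $c$, depending only on $\varepsilon$, $K$ and the channel, such that for all $V$, $\Lambda>1$ and $\sigma\le1/\Lambda$,

$$\frac{M\,\mathsf{MSE}}{2\sigma^2}\ \ge\ \delta_{V,\Lambda}(\sigma^{-2})-\frac LN\Big[\frac{R_{\hat q}(V)+\varepsilon}2\log\Lambda+c\Big]. \tag{6}$$

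*Proof:* Let $\Gamma$ and $\Gamma'$ have rows $x_n+\sigma\Sigma^{1/2}g_n$ and $x_n+\sigma g_n'$, with noise independent of the whole experiment. Then

$$N\delta_{V,\Lambda}(\sigma^{-2})\le I(X;\Gamma'|\Gamma)\le I(X;Y|\Gamma,\omega)+I(X;\Gamma'|\Gamma,Y,\omega).$$

The last term is at most $\mathbb E\|X-\hat X\|_{\mathrm F}^2/(2\sigma^2)$.

Put $\tilde z_\ell=\Gamma^{\mathsf T}h_\ell+b_\ell$. The design does not see $\Gamma$, so

$$\tilde z_\ell=z_\ell+\sigma|h_\ell|\Sigma^{1/2}g'',$$

with $g''$ independent of $(h_\ell,z_\ell,\zeta_\ell,a_\ell)$. Also $\tilde z_\ell$ is a function of $(\Gamma,\omega,y_1,\dots,y_{\ell-1})$. By the chain rule, any kernel $Q$ satisfies

$$I(X;Y|\Gamma,\omega)\le\sum_\ell\mathbb E\,\mathrm{KL}\big(\mathcal P(\cdot|z_\ell)\,\|\,Q(\cdot|\tilde z_\ell)\big).$$

By (3), there is $\varrho$ such that $\Pr(|\tilde z_\ell|>\varrho)$ averages to at most $\varepsilon/M$. We drop the index $\ell$ and choose $Q$ in two cases.

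If $|\tilde z|>\varrho$, let $Q$ be the law of $y$ when $\zeta\sim\mathcal N(\tilde z,\Lambda\sigma^2I)$. By data processing, the divergence is at most $\frac M2\log\Lambda+\frac12|h|^2|g''|^2$.

If $|\tilde z|\le\varrho$, let

$$Q=\frac1{|\mathcal A|}\sum_a\mathcal N\big(\phi_a(\tilde z),\sigma^2\Omega_a\big),\qquad \Omega_a=I+(\Lambda-1)\Pi_{J_a(\tilde z)V}.$$

By convexity, the divergence is at most the average over $(\zeta,a)$ of

$$\log|\mathcal A|+\frac{r_a(V)}2\log\Lambda+\frac1{2\sigma^2}\big|\phi_a(\zeta)-\phi_a(\tilde z)\big|^2_{\Omega_a^{-1}}.$$

Expand $\phi_a$ at $\tilde z$. We have $\|\Omega_a^{-1/2}J_a(\tilde z)\Sigma^{1/2}\|\le2\|J_a(\tilde z)\|$, so the linear term contributes at most $c$ on average. The remainder is at most $c(|\zeta-\tilde z|^2+|\zeta-\tilde z|^k)$ for some $k\ge2$. Since $\sigma\le 1/\Lambda$, we have $|\zeta-\tilde z|\le\sqrt\sigma\,(|g|+|h||g''|)$. By (3), the remainder therefore also contributes at most $c$. Adding the two cases proves (6). ∎

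*Proof of Proposition 1(a):* Otherwise $\mathsf{MSE}/\sigma^2$ is bounded along a sequence $(\sigma_k,N_k)$ with $\sigma_k\to0$, $\limsup L/N\le\alpha$ and $\hat q\to q\in\mathcal Q$. In (6), let $k\to\infty$, divide by $\frac12\log\Lambda$, and let $\Lambda\to\infty$ and then $\varepsilon\to0$. This gives $\underline D(V)\le\alpha R_q(V)$ for every $V$, so $\alpha\ge\underline\alpha$. ∎

Suppose that $\hat q$ converges to some $q$ as $N\to\infty$ and then $\sigma\to0$. The same argument then applies along any sequence of noise levels, so stability implies $\overline D(V)\le\alpha R_q(V)$ for all $V$. This holds with $q=q_{\mathrm G}$ for the matrices of Proposition 2, which proves its negative half. It also holds for every design when $\pi$ does not depend on $\zeta$.

### B. Descent of the Free Energy

Write $R=R_{q_{\mathrm G}}$. We show that an error matrix much larger than $\sigma^2$ is far from minimizing the free energy. The first step bounds what the channel gains when the error shrinks along $V$.

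**Lemma 3.** Let $\varepsilon_k\to0$ and $\sigma_k^2/\varepsilon_k\to0$. Let $0\preceq E_k'\preceq E_k$ satisfy $E_k/\varepsilon_k\to\Pi_V$ and $E_k'/\varepsilon_k\to\Pi_V/\Lambda$. Then, with $G$ taken at noise level $\sigma_k$,

$$\liminf_k\,[G(E_k')-G(E_k)]\ge\tfrac12R(V)\log\Lambda-\log|\mathcal A|.$$

*Proof:* Write $\zeta=v+u_1+u_2$, with independent Gaussian terms of covariances $\Xi-E_k$, $E_k-E_k'$ and $E_k'+\sigma_k^2I$. Then

$$G(E_k')-G(E_k)=I(u_1;y,v)\ge I\Big(\frac{u_1}{\sqrt{\varepsilon_k}}\,;\ \frac{y-\phi_a(v)}{\sqrt{\varepsilon_k}},\,v,\,a\Big)-\log|\mathcal A|.$$

The law of $(\zeta,a)$ converges in total variation to that of $(z,a)$, with $z\sim\mathcal N(0,\Xi)$ and $a\sim\pi(\cdot|z)$. Given $(\zeta,a)$, the pair $(u_1,u_2)/\sqrt{\varepsilon_k}$ is Gaussian and converges to

$$(\bar u_1,\bar u_2)=\big((1-1/\Lambda)^{1/2}\Pi_Vg_1,\ \Lambda^{-1/2}\Pi_Vg_2\big).$$

So the variables in the last mutual information converge jointly in law to $(\bar u_1;\,J_a(z)(\bar u_1+\bar u_2),z,a)$. The mutual information of this limit is $\frac12\mathbb E\dim(J_a(z)V)\log\Lambda=\frac12R(V)\log\Lambda$. The claim follows because mutual information is lower semicontinuous under weak convergence. ∎

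**Lemma 4.** Suppose $\beta R(V)>\overline D(V)$ for all $V\ne0$. For each $\kappa>0$ there are $\theta_0\in(0,1)$ and $C$ with the following property. If $\sigma>0$, $\theta\in[0,\theta_0]$, $0\prec P\preceq\Xi$ and $\|P\|>C\sigma^2$, then some $E$ with $0\prec E\preceq P$ satisfies

$$\beta\big[G((1-\theta)E+\theta P)-G(P)\big]>\mathcal I(E^{-1})-\mathcal I(P^{-1})+\kappa. \tag{7}$$

*Proof:* Otherwise there are counterexamples $(\sigma_k,\theta_k,P_k)$ with $\theta_k\to0$ and $p_k/\sigma_k^2\to\infty$, where $p_k=\|P_k\|\le\|\Xi\|$. Along a subsequence, $P_k/p_k$ converges to a matrix with range $V\neq0$.

Put $3\gamma=\beta R(V)-\overline D(V)$. Fix $\Lambda$ so large that

$$\limsup_s\delta_{V,\Lambda}(s)<\tfrac12(\overline D(V)+\gamma)\log\Lambda,\qquad \gamma\log\Lambda\ge\beta(\log|\mathcal A|+1)+M\log2+1 .$$

For $\tau\in(0,1]$, obtain $E_k(\tau)$ from $P_k$ by capping its eigenvalues at $\tau p_k$. Define

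$$\tilde E_k(\tau)=(1-\theta_k)E_k(\tau)+\theta_kP_k,\qquad \Phi_k(\tau)=\beta G(\tilde E_k(\tau))-\mathcal I(E_k(\tau)^{-1}).$$

Since (7) fails, $\Phi_k(\tau)-\Phi_k(1)\le\kappa$ for all $\tau$. For each fixed small $\tau$, both $E_k(\tau)/(\tau p_k)$ and $\tilde E_k(\tau)/(\tau p_k)$ tend to $\Pi_V$. We estimate the effect of replacing $\tau$ by $\tau/\Lambda$.

*Prior term.* Put $s=\Lambda/(\tau p_k)$. For large $k$,

$$E_k(\tau)^{-1}\succeq\tfrac s2\Sigma^{-1},\qquad E_k(\tau/\Lambda)^{-1}\preceq E_k(\tau)^{-1}+sI.$$

Because increments of $\mathcal I$ decrease, and by (4),

$$\mathcal I(E_k(\tau/\Lambda)^{-1})-\mathcal I(E_k(\tau)^{-1})\le\mathcal I(\tfrac s2\Sigma^{-1}+sI)-\mathcal I(\tfrac s2\Sigma^{-1})\le\delta_{V,\Lambda}(s)+M\log2 .$$

Here $s\ge\Lambda/(\tau\|\Xi\|)$. So for small $\tau$ the right side is at most $\frac12(\overline D(V)+\gamma)\log\Lambda+M\log2$.

*Channel term.* For all small $\tau$,

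$$\liminf_k\big[G(\tilde E_k(\tau/\Lambda))-G(\tilde E_k(\tau))\big]\ge\tfrac12R(V)\log\Lambda-\log|\mathcal A|-1 .$$

Indeed, if this failed along $\tau_j\to0$, then sufficiently large indices $k_j$ would contradict Lemma 3 with $\varepsilon_j=\tau_jp_{k_j}$.

Hence there is $\tau_0$ such that $\liminf_k[\Phi_k(\tau/\Lambda)-\Phi_k(\tau)]\ge1$ for every $\tau\le\tau_0$. Moreover $E_k(\tau_0)\succeq\tau_0P_k$ and $G$ is decreasing, so (4) gives $\Phi_k(\tau_0)-\Phi_k(1)\ge\frac M2\log\tau_0$. Therefore

$$\liminf_k\,[\Phi_k(\tau_0\Lambda^{-j})-\Phi_k(1)]\ge j+\tfrac M2\log\tau_0 .$$

This exceeds $\kappa$ for large $j$, a contradiction. ∎

### C. The MMSE Estimator for IID Matrices

We prove the positive half of Proposition 2 by a first moment bound. We may assume $\sigma^2I\preceq\Xi/4$, since otherwise the zero estimator has error $O(\sigma^2)$. In this subsection $c$ and $\kappa$ depend only on $M,\alpha,\lambda$.

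Let $X'$ be a sample from the posterior and put $W=(X'-X)^{\mathsf T}(X'-X)/N$. Then $\mathbb E\,\mathrm{Tr}\,W=2M\,\mathsf{MSE}$. Since $X'$ has the prior law, $\mathrm{Tr}\,W$ is uniformly integrable and $W\preceq5\Xi$ w.h.p.

By compactness, there is a finite set of matrices $P\in[\sigma^2I,\Xi]$ such that each $W\in[0,5\Xi]$ satisfies

$$W/10+\sigma^2I\preceq P\preceq\tfrac43(W/10+\sigma^2I) \tag{8}$$

for one of them. Fix such a $P$, and let $\mathcal B=\mathcal B(X)$ be the set of $X'$ satisfying (8). It suffices to show that $\Pr(X'\in\mathcal B)\to0$ whenever $\|P\|>C\sigma^2$, with $C$ independent of $\sigma$.

Let $p_E(y|v)$ be the density of $y$ when $\zeta\sim\mathcal N(v,E+\sigma^2I)$. Put $\mathsf h(E)=-\mathbb E\log p_E(y|v)$ in the model of Section III-A, so that $\mathsf h(P)-\mathsf h(E)=G(E)-G(P)$. The function $\log p_E$ is continuous and bounded above. By Jensen's inequality it is polynomially bounded below. This justifies the laws of large numbers used next.

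With $z_\ell'=X'^{\mathsf T}h_\ell+b_\ell$, let

$$Z=\int\prod_\ell p_0(y_\ell|z_\ell')\,\mathcal P_X^{\otimes N}(\mathrm dX'),$$

and let $Z_{\mathcal B}$ be the same integral over $\mathcal B$. The posterior mass of $\mathcal B$ is $Z_{\mathcal B}/Z$.

*Lower bound on $Z$.* Fix $0\prec E\preceq\Xi$ and let $\Gamma$ have rows $x_n+E^{1/2}g_n$. Put

$$\tilde v_\ell=\Xi(\Xi+(1-\lambda)E)^{-1}(\Gamma^{\mathsf T}h_\ell+b_\ell).$$

Given $(X,\Gamma)$, the pairs $(z_\ell,\tilde v_\ell)$ are IID Gaussian. Their covariance converges to that of $(z,v)$ in Section III-A, for an error matrix $E^\circ\preceq E$. The ratio

$$\frac{p(\Gamma)\prod_\ell p_{E^\circ}(y_\ell|\tilde v_\ell)}{p(\Gamma|X)\,Z}$$

has mean one, as is seen by integrating over $X$ first. Markov's inequality and $\mathsf h(E^\circ)\le\mathsf h(E)$ give, w.h.p.,

$$N^{-1}\log Z\ge-\mathcal I(E^{-1})-\alpha\mathsf h(E)-o(1). \tag{9}$$

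*Prior mass of $\mathcal B$.* Now let $\Gamma$ have rows $x_n+P^{1/2}g_n$. Since $W\preceq10P$ on $\mathcal B$, w.h.p. $p(\Gamma|X')\ge e^{-cN}p(\Gamma|X)$ for all $X'\in\mathcal B$. Hence, w.h.p.,

$$\mathcal P_X^{\otimes N}(\mathcal B)\le e^{cN}\frac{p(\Gamma)}{p(\Gamma|X)}=e^{-N\mathcal I(P^{-1})+cN+o(N)}. \tag{10}$$

*Upper bound on $Z_{\mathcal B}$.* W.h.p. $\|H\|\le2+\sqrt\alpha$, and then $\sum_\ell|z_\ell'-z_\ell|^2_{P^{-1}}\le cN$ throughout $\mathcal B$. So we may insert the factors $\exp(-3|z_\ell'-z_\ell|^2_{P^{-1}})$ in $Z_{\mathcal B}$ at a cost $e^{cN}$.

Draw $v_\ell$ from the law of $v$ given $z=z_\ell$ in the model with error matrix $P$. Condition on $X$ and on all $(z_\ell,y_\ell,v_\ell)$, and assume $X^{\mathsf T}X/N\preceq2\Xi$, which holds w.h.p. The $h_\ell$ remain independent and Gaussian, with covariance at least $\frac{\lambda(1-\lambda)}{2N}I$. So for fixed $X'\in\mathcal B$, the $z_\ell'$ are independent Gaussian vectors with covariance at least $\frac12\lambda(1-\lambda)W$.

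Since $P\succeq\sigma^2I$, all vectors $\zeta,z,z',v$ satisfy

$$\tfrac12|\zeta-v|^2_{(P+\sigma^2I)^{-1}}\le\tfrac3{8\sigma^2}|\zeta-z'|^2+3|z'-z|^2_{P^{-1}}+3|z-v|^2_{P^{-1}}.$$

Consequently

$$e^{-3|z'-z|^2_{P^{-1}}}\varphi_{\sigma^2I}(\zeta-z')\le2^M\varphi_{4\sigma^2I}(\zeta-z')\,e^{3|z-v|^2_{P^{-1}}-\frac12|\zeta-v|^2_{(P+\sigma^2I)^{-1}}}.$$

By the covariance bound and (8), the conditional mean of $\varphi_{4\sigma^2I}(\zeta-z_\ell')$ is at most $c\det(P+\sigma^2I)^{-1/2}$. Multiply by the density of $y_\ell$ given $\zeta$ and integrate over $\zeta$. This shows that the conditional mean of the $\ell$-th factor of the integrand is at most

$$c\,e^{3|z_\ell-v_\ell|^2_{P^{-1}}}\,p_P(y_\ell|v_\ell).$$

The average of $|z_\ell-v_\ell|^2_{P^{-1}}$ tends to $M$. Markov's inequality and (10) now give, w.h.p.,

$$N^{-1}\log Z_{\mathcal B}\le-\mathcal I(P^{-1})-\alpha\mathsf h(P)+\kappa. \tag{11}$$

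Apply Lemma 4 with $\beta=\alpha$, $\theta=0$ and this $\kappa$. If $\|P\|>C\sigma^2$, it supplies an $E$ for which (9) and (11) give $Z_{\mathcal B}/Z\to0$ in probability. This completes the proof of Proposition 2. ∎

## V. Realization of the Optimal Rate: A Message Passing Algorithm

### A. Proposed Design and Algorithm

Fix a rational $\beta>0$, a coupling width $w\ge2$ and a length $B$. Divide the rows of $X$ into equal blocks $i=1,\dots,B$. Take measurement blocks $j=1,\dots,B+w-1$, each $\beta$ times as large. For $0\le j-i<w$, join every measurement of block $j$ to $d$ rows of block $i$, and every row of block $i$ to $\beta d$ measurements of block $j$.

We choose these graphs so that $d\to\infty$ and, for each fixed radius, all but $o(N)$ rows have a cycle-free neighborhood. Random lifts of the smallest such graph have this property when $d$ grows slowly enough. The $o(N)$ rows left over by divisibility are estimated by zero.

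On each edge, let $h_{\ell n}=\pm(wd)^{-1/2}$ with independent fair signs. The other entries of $H$ are zero. In block $j$, draw $b_\ell\sim\mathcal N(0,k_j\Xi/w)$, where $k_j$ counts the indices among $j-w+1,\dots,j$ that lie outside $\{1,\dots,B\}$. The rate is $\beta(B+w-1)/B$.

Starting from $\hat x^0_{n\to\ell}=0$, iterate

$$v^t_{\ell\to n}=b_\ell+\sum_{n'\ne n}h_{\ell n'}\hat x^t_{n'\to\ell},$$

$$u^t_{n\to\ell}=\sum_{\ell'\ne\ell}h_{\ell'n}\,\xi^t_{j(\ell')}(y_{\ell'},v^t_{\ell'\to n}),\qquad \hat x^{t+1}_{n\to\ell}=\eta^t_{i(n)}(u^t_{n\to\ell}).$$

Here $i(n)$ and $j(\ell)$ denote blocks. The estimate $\hat x_n^{t+1}$ uses the full sum over $\ell'$.

The SE starts from $e_i^0=\Xi$ for $1\le i\le B$ and keeps $e_i^t=0$ for all other $i$. It reads

$$E_j^t=\frac1w\sum_{k=0}^{w-1}e^t_{j-k},\qquad S_i^t=\frac1w\sum_{k=0}^{w-1}\beta F(E^t_{i+k}),\qquad e_i^{t+1}=m(S_i^t). \tag{12}$$

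The ideal node functions are $\xi_j^t=\xi_{E_j^t}$ and $\eta_i^t(u)=\mathbb E\{x\,|\,S_i^tx+(S_i^t)^{1/2}g=u\}$. They give the edge form of the EP algorithm in [1], with covariances replaced by their SE values. We run the iteration with bounded continuous $L^2$ approximations of these functions.

### B. State Evolution

**Lemma 5.** For each $\sigma>0$, $t\ge1$ and $\varepsilon>0$, the approximations can be chosen, independently of $N$, so that after $t$ iterations

$$\limsup_N\mathsf{MSE}\le\max_i\|e_i^t\|+\varepsilon.$$

*Proof:* First take arbitrary bounded continuous node functions. Rows with a short cycle nearby contribute $o(1)$ to the error, so we may work on a tree.

Suppose that the second moment matrix of $(x_n,\hat x_{n\to\ell})$ converges to $\mathsf M_i$ in block $i$, as it does initially. For $i\notin\{1,\dots,B\}$, let $\mathsf M_i$ be that of $(x,x)$. The pairs entering a measurement are independent of each other and of its signs. By the Lindeberg theorem, $(z_\ell-h_{\ell n}x_n,\,v_{\ell\to n})$ converges in block $j$ to a centered Gaussian pair $(z,v)$ with covariance $w^{-1}\sum_{k=0}^{w-1}\mathsf M_{j-k}$. These pairs are independent of $(x_n,h_{\ell n})$, and are independent over the neighbors $\ell$ of $n$.

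Because of the input noise, $\bar\xi_j(z,v)=\mathbb E\{\xi_j(y,v)|z,v\}$ has bounded continuous derivatives of all orders in $z$. The same holds with $\xi_j\xi_j^{\mathsf T}$ in place of $\xi_j$. Given $x_n=x$, the summands of $u_{n\to\ell}$ are independent and of size $O(d^{-1/2})$. By Taylor expansion, those from block $j$ have mean $(A_jx+o(1))/(wd)$ and second moment $(C_j+o(1))/(wd)$, where

$$A_j=\mathbb E\,\partial_z\bar\xi_j(z,v),\qquad C_j=\mathbb E\,\xi_j\xi_j^{\mathsf T}.$$

So, given $x_n=x$, the vector $u_{n\to\ell}$ converges in law to $\mathcal N(\frac\beta w\sum_kA_{i+k}x,\ \frac\beta w\sum_kC_{i+k})$. By dominated convergence, the next moments $\mathsf M_i$ exist. For fixed node functions, the maps $\mathsf M\mapsto(A,C)$ and $(A,C)\mapsto\mathsf M$ are continuous.

Call $\mathsf M_i$ ideal if $\mathbb E\,x\hat x^{\mathsf T}=\mathbb E\,\hat x\hat x^{\mathsf T}=\Xi-e_i$. For ideal moments, $z-v\sim\mathcal N(0,E_j)$ is independent of $v$. Gaussian integration by parts then gives $A_j=\mathbb E\,\xi_j\xi_{E_j}^{\mathsf T}$. Thus $A_j$ and $C_j$ tend to $F(E_j)$ as $\xi_j\to\xi_{E_j}$ in $L^2$. Likewise, if $A_j=C_j=F(E_j)$ for all $j$, the next moments tend to the ideal ones as $\eta_i$ tends in $L^2$ to the posterior mean.

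Now choose the functions backward, from the last half-iteration to the first. By continuity, each choice fixes a tolerance for the preceding one. The initial moments are ideal, so the claim follows. ∎

### C. Asymptotic Performance

The error term in the usual potential argument [12] grows as $\sigma\to0$. It would force the width $w$ to depend on the noise. We avoid this by comparing with a weaker recursion that has the same limiting error.

**Lemma 6.** For each $\sigma>0$ and $w\ge2$ there is $P$, with $0\prec P\preceq\Xi$, such that $\lim_te_i^t\preceq P$ for all $i$ and $B$. Moreover, with $\theta=1/w$, every $E$ with $0\prec E\preceq P$ satisfies

$$\beta\big[G((1-\theta)E+\theta P)-G(P)\big]\le\mathcal I(E^{-1})-\mathcal I(P^{-1})+\tfrac{(1+\beta)M}2. \tag{13}$$

*Proof:* For a decreasing function $f$, let $\mathcal T_f$ be the update (12) on sequences indexed by $\mathbb Z$, with $f$ in place of $\beta F$. It is monotone and commutes with shifts. In particular $e^t$ decreases in $t$.

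*Step 1: the matrix $P$.* Apply $\mathcal T_{\beta F}$ repeatedly at all $i\ge1$, starting from $\Xi$ and holding the entries $i\le0$ at zero. The iterates decrease in time, increase in $i$, and dominate $e^t$. Their limit $\bar e$ satisfies $\bar e_i=(\mathcal T_{\beta F}\bar e)_i$ for $i\ge1$. As $i\to\infty$, it increases to a matrix $P=m(\beta F(P))\succ0$.

On $[0,P]$ define

$$f(E)=\beta F((1-\theta)E+\theta P),\qquad \psi(E)=\tfrac\beta{1-\theta}G((1-\theta)E+\theta P),$$

$$U(E,S)=\mathcal I(S)-\psi(E)-\tfrac12\langle S,E\rangle .$$

By Lemma 1, $\nabla\psi=-f/2$, $f\preceq\beta F$ and $f(0)\preceq\beta wP^{-1}$. Also $m(f(P))=P$.

*Step 2: a fixed point of low free energy.* We find $E_*\in[0,P]$ with $E_*=m(f(E_*))$ and

$$U(E_*,f(E_*))\le\mathcal I(E^{-1})-\psi(E)\qquad\text{for all }0\prec E\preceq P. \tag{14}$$

Let $\mathcal E=[0,P]$ and $\mathcal S=[f(P),f(0)+I]$. For $\varepsilon\in(0,1)$, put

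$$U_\varepsilon=U-\varepsilon\mathcal I(S)+\tfrac\varepsilon4\langle S,P\rangle+\tfrac\varepsilon2\mathrm{Tr}E.$$

Then $2\nabla_SU_\varepsilon=m_\varepsilon(S)-E$ and $2\nabla_EU_\varepsilon=f_\varepsilon(E)-S$. Here $m_\varepsilon=(1-\varepsilon)m+\varepsilon P/2$ maps $\mathcal S$ into the interior of $\mathcal E$, and $f_\varepsilon=f+\varepsilon I$ maps $\mathcal E$ into the interior of $\mathcal S$.

Let $E$ minimize $\max_{S\in\mathcal S}U_\varepsilon(\cdot,S)$ over $\mathcal E$. This objective is a $C^1$ function plus a convex one. Since $\mathcal I$ is concave, the subgradients of the convex part are the matrices $-S/2$ with $S$ a maximizer. So some maximizer $S$ satisfies

$$\langle f_\varepsilon(E)-S,E'-E\rangle\ge0\quad(E'\in\mathcal E),\qquad\langle m_\varepsilon(S)-E,S'-S\rangle\le0\quad(S'\in\mathcal S).$$

At $E'=m_\varepsilon(S)$ and $S'=f_\varepsilon(E)$ the two left sides coincide, so both vanish. An affine function of constant sign that vanishes at an interior point is zero. Hence $S=f_\varepsilon(E)$ and $E=m_\varepsilon(S)$.

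A limit point as $\varepsilon\to0$ is a fixed point $E_*$ with $U(E_*,f(E_*))=\min_{\mathcal E}\max_{\mathcal S}U$. Inequality (14) now follows from

$$\mathcal I(S)\le\mathcal I(E^{-1}+S)\le\mathcal I(E^{-1})+\tfrac12\langle S,E\rangle.$$

*Step 3: a profile joining $E_*$ to $P$.* Apply $\mathcal T_f$ repeatedly at all $i\ge1$, starting from $P$ and holding the entries $i\le0$ at $E_*$. The iterates stay in $[E_*,P]$, decrease in time and increase in $i$. They dominate $\bar e$, because $f\preceq\beta F$. Their limit $e$ therefore increases from $E_*$ to $P$.

Put $E_j=\frac1w\sum_ke_{j-k}$, $f_j=f(E_j)$ and $S_i=\frac1w\sum_kf_{i+k}$. Then $m(S_i)\succeq e_i$ for all $i\in\mathbb Z$, with equality for $i\ge1$. Monotonicity of $m$ and $f$ gives

$$2[\mathcal I(f(E_*))-\mathcal I(f(P))]\ge\sum_i\langle e_i,S_i-S_{i+1}\rangle=\sum_j\langle E_j,f_j-f_{j+1}\rangle,$$

$$2[\psi(E_*)-\psi(P)]\le\sum_j\langle f_j,E_{j+1}-E_j\rangle .$$

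By telescoping,

$$\langle f(E_*),E_*\rangle-\langle f(P),P\rangle=\sum_j\langle E_j,f_j-f_{j+1}\rangle-\sum_j\langle f_{j+1},E_{j+1}-E_j\rangle .$$

Combine these three relations and use $0\preceq E_{j+1}-E_j\preceq P/w$:

$$U(P,f(P))-U(E_*,f(E_*))\le\frac12\sum_j\langle f_j-f_{j+1},E_{j+1}-E_j\rangle\le\frac{\langle f(0),P\rangle}{2w}\le\frac{\beta M}2 .$$

Finally, concavity of $\mathcal I$ and $m(f(P))=P$ give $U(P,f(P))\ge\mathcal I(P^{-1})-\psi(P)-M/2$. Together with (14), this bounds $\psi(E)-\psi(P)$ by the right side of (13). The left side of (13) is $1-\theta$ times this nonnegative quantity. ∎

*Proof of Proposition 1(b):* Choose a rational $\beta\in(\overline\alpha,\alpha)$. Suppose first that

$$\beta R_{q_{\mathrm G}}(V)>\overline D(V)\qquad\text{for all }V\ne0. \tag{15}$$

Take $\theta_0$ and $C$ from Lemma 4 with $\kappa=(1+\beta)M/2$. Fix $w\ge\max(2,1/\theta_0)$, and then fix $B$ so that the rate is at most $\alpha$. None of these choices involves $\sigma$. Comparing (7) with (13) gives $\|P\|\le C\sigma^2$ for every $\sigma$. By Lemma 5, a number of iterations independent of $N$ achieves $\limsup_N\mathsf{MSE}\le(C+1)\sigma^2$.

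The general case reduces to (15). Let $q$ attain $\overline\alpha$. Mixtures $\frac1k\sum_{i=1}^k\mathcal N(\mu_i,\gamma^2\Xi)$ are dense in total variation among laws with a density, and they have positive densities. So one of them has a branch law $q'$ with $\beta q_a'>\overline\alpha q_a$ for every $a$ in the support of $q_{\mathrm G}$. By Assumption 1,

$$\beta R_{q'}(V)>\overline\alpha R_q(V)\ge\overline D(V)\qquad\text{for all }V\ne0.$$

Replace each input $z$ by $\mu_i+\gamma z$, with a fresh uniform index $i$, and divide the output by $\gamma$. This only rescales $h_\ell$ and changes $b_\ell$. The result is a channel of the form (2) at noise level $\sigma/\gamma$. Its branches are the pairs $(a,i)$, with maps $\gamma^{-1}\phi_a(\mu_i+\gamma\,\cdot)$. Its rank function under Gaussian input is $R_{q'}$, so it satisfies (15). ∎

## VI. Examples and Discussion

### A. Row-Sparse Signals

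Take the prior used in [1]: a row is nondegenerate Gaussian with probability $\rho$, and zero otherwise. By Proposition 3, $D(V)=\rho\dim V$.

*Multi-index models.* Let $\phi$ be scalar, analytic and not invariant along any direction. Then $r(V)=1$ for all $V\ne0$, so $\alpha^\star=\alpha_{\mathrm G}=\rho M$. Message passing needs one measurement per nonzero weight, whatever the link function.

*Mixed regression.* Let $\phi_a(\zeta)=\zeta_a$, with fixed probabilities $\pi_a>0$. At least $\dim V$ coordinates do not vanish on $V$. Hence $\alpha^\star=\alpha_{\mathrm G}=\rho/\min_a\pi_a$.

*ReLU networks.* Let the noiseless output be $\sum_ic_i\max(\zeta_i-t_i,0)$, with $c_i\ne0$, $t_i\ge0$ and $\Xi$ diagonal. Let $p_1\le\dots\le p_M\le\frac12$ be the firing probabilities under Gaussian input. A branch is a firing pattern, and it has rank zero on $V$ exactly when its gradient lies in $V^\perp$.

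If $\dim V=k$, then some $k$ coordinates of a vector in $V^\perp$ are determined by the others. So $R_{q_{\mathrm G}}(V)\ge1-\prod_{i\le k}(1-p_i)$, with equality for the span of the first $k$ axes. On the other hand, if $q$ makes one uniformly chosen unit fire, then $R_q(V)\ge\dim V/M$. Since always $R_q\le1$, we obtain

$$\alpha_{\mathrm G}=\max_{1\le k\le M}\frac{\rho\,k}{1-\prod_{i\le k}(1-p_i)},\qquad\alpha^\star=\rho M .$$

For $p=(0.1,0.1,0.5)$, counting unknowns and nonzero outputs suggests $5.04\rho$. The true IID threshold is $10.53\rho$, set by the two rarely firing units, and the optimal rate is $3\rho$. The ratio $\alpha_{\mathrm G}/\alpha^\star$ is unbounded as $p_1\to0$.

### B. Joint Phase Retrieval

Let $x=(u_0+u_1,\,u_0+u_2)$, where the $u_i$ are independent Bernoulli–Gaussian variables with activities $0.4$, $0.1$ and $0.1$. Let $\phi(\zeta)=(\zeta_1^2,\zeta_2^2)$, so that $r(V)=\dim V$.

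Proposition 3 gives $D=0.596$ for the plane, $0.136$ for each axis, $0.406$ for the diagonal, and $0.082$ for every other line. Coordinate subspaces alone would suggest the rate $0.298$. The optimal rate is $0.406$, so the supremum in (5) cannot be restricted to them.

## VII. Conclusion

The measurement rate needed for stable estimation in generalized linear regression with IID row prior is set by a comparison, on each subspace, between the dimension of the prior and the rank of the channel. The resulting bound holds for all adaptive designs, and a nonadaptive design with message passing attains it. The same comparison gives the threshold of IID Gaussian matrices. Because Lemma 4 uses compactness, we do not obtain explicit values for the stability constant or the coupling width. We also do not bound the number of iterations as a function of the noise level.

## Appendix A: Proof of Lemma 1

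Put $E_\sigma=E+\sigma^2I$ and $\Xi_\sigma=\Xi+\sigma^2I$. The vector $v$ can be realized as the posterior mean of $\zeta$ given $Q^{1/2}\zeta+g$, where $Q=E_\sigma^{-1}-\Xi_\sigma^{-1}\succeq0$. Since $v-\zeta-y$ is a Markov chain,

$$G(E)=\tfrac12\log\det(\Xi_\sigma E_\sigma^{-1})-I(\zeta;Q^{1/2}\zeta+g\,|\,y).$$

Applying the gradient formula conditionally on $y$ gives

$$-2\nabla G=E_\sigma^{-1}\big(E_\sigma-\mathbb E\,\mathrm{Cov}(\zeta|y,v)\big)E_\sigma^{-1}=F(E).$$

This also proves continuity and the bounds.

For $E\preceq E'$, realize $v$ as $v'$ plus an independent $\mathcal N(0,E'-E)$ vector. Gaussian regression gives $\mathbb E\{E_\sigma^{-1}(\zeta-v)|\zeta,v'\}=(E'_\sigma)^{-1}(\zeta-v')$. Hence $\xi_{E'}=\mathbb E\{\xi_E|y,v'\}$, and so $F(E')\preceq F(E)$. ∎

## Appendix B: Proof of Proposition 3

Let $\Gamma_1=x+s^{-1/2}g$. Obtain $\Gamma_0$ from $\Gamma_1$ by adding independent Gaussian noise of covariance $(\Sigma-I)/s$. Then $\delta_{V,\Lambda}(s)=I(x;\Gamma_1|\Gamma_0)\le\frac M2\log\Lambda$. For any discrete label $j$ such that $(x,j)$ is independent of the noises, the chain rule gives

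$$0\le\delta_{V,\Lambda}(s)-I(x;\Gamma_1|\Gamma_0,j)\le H(j|\Gamma_0). \tag{16}$$

Taking $j$ to be a mixture label shows that the claim passes to finite mixtures. Two priors at total variation distance $\varepsilon$ share a component of weight $1-\varepsilon$. By (16), their upper dimensions differ by at most $M\varepsilon$, and so do their lower dimensions. Approximating densities by step functions in charts, we may therefore assume that $x=\chi(u)$, with $u$ uniform on $[0,1]^k$ and $\chi$ a bi-Lipschitz $C^1$ map. The case $k=0$ is trivial.

For $s\ge\Lambda$, let $j$ be the cell containing $u$ in the grid of mesh $1/\lceil\sqrt{s/\Lambda}\rceil$. The nearest-point estimate of $u$ from $\Gamma_0$ has mean square error $O(\Lambda/s)$. So $H(j|\Gamma_0)$ is bounded independently of $s$ and $\Lambda$.

On the cell with lower corner $u_j$,

$$\sqrt s\,(x-\chi(u_j))=\sqrt\Lambda\,\chi'(u_j)u'+o(1)$$

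uniformly as $s\to\infty$, with $u'$ uniform on the unit cube. Put $\iota(A)=I(u';Au'+g)$. Mutual information in Gaussian noise is continuous under uniform perturbations of a bounded input. Hence

$$\lim_s I(x;\Gamma_1|\Gamma_0,j)=\mathbb E\big\{\iota(\sqrt\Lambda\,\chi'(u))-\iota\big((\Pi_V+\sqrt\Lambda\,\Pi_{V^\perp})\chi'(u)\big)\big\}.$$

Gaussian maximum entropy bounds, applied to the output and to the linear estimation error, give $\iota(A)=\frac12\log\det(I+A^{\mathsf T}A)+O(1)$. After division by $\frac12\log\Lambda$, the integrand lies in $[0,M]$ and tends to

$$\mathrm{rank}\,\chi'(u)-\mathrm{rank}\,\Pi_{V^\perp}\chi'(u)=\dim(T\cap V).$$

Dominated convergence and (16) finish the proof. ∎
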